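# A Short Proof of the Distribution-free Bound for Inductive Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Ledent, Alves, Lei and Kloft on *inductive matrix completion* with a nuclear norm constraint. It gives a sample complexity of order $d^{3/2}\sqrt r\log(d)$ under arbitrary sampling, for side information of dimension $d$ and rank $r$. (1) We give a short, elementary proof: we cover the nuclear norm ball by Frobenius balls of a single radius and apply the textbook bound for linear predictors on each. No random matrix theory, chaining or distribution-dependent decomposition is needed. (2) The proof has explicit constants and removes the logarithmic factors in the dimension and the sample size. It yields the rate $d^{3/2}\sqrt r$, which the original paper left open.

## 1 Introduction

In matrix completion (MC), one predicts the entries of an unknown $m\times n$ matrix from $N$ sampled entries. In *inductive matrix completion* (IMC) [2, 3], rows and columns also come with feature vectors, collected in matrices $X\in\mathbb R^{m\times d_1}$ and $Y\in\mathbb R^{n\times d_2}$. The predictors are the matrices $XMY^\top$, and low rank is promoted by a nuclear norm constraint $\|M\|_*\le\mathcal M$.

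Let $d=\max(d_1,d_2)$, and let $\mathbf x$ and $\mathbf y$ be the largest Euclidean norms of the rows of $X$ and $Y$. For a bounded Lipschitz loss and an arbitrary sampling distribution, the classical analysis [4] bounds the excess risk by

$$O\big(\mathbf{xy}\mathcal M/\sqrt N\big).\tag{1}$$

At the natural scale $\mathbf x=\mathbf y=1$, $\mathcal M=d\sqrt r$, this asks for $rd^2$ samples, at least as many as $M$ has entries. Ledent, Alves, Lei and Kloft [1, Theorem 3.1] reduced the requirement to $d^{3/2}\sqrt r\log(d)$. Their proof repeatedly rotates a random matrix and deletes its entries of large variance. It then controls the deleted directions by a parametric cover and the remainder by the matrix Bernstein inequality.

In this work, we show that the improved rate follows from the argument behind (1), applied locally. That argument works on any Frobenius ball, and its result depends on the radius but not on the centre. It therefore suffices to count the Frobenius balls needed to cover the constraint set.

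Our contributions are the following.

1. We prove Theorem 3.1 of [1] under its original hypotheses, both in expectation and with high probability. We quote only symmetrisation, contraction and the bounded differences inequality, all of which the original proof also uses.
2. We remove the logarithmic factor, answering a question raised in [1, Appendix J.2]. The additional term of order $\log(d)/N$ also disappears.

Section 2 discusses earlier work and Section 3 states the result. Appendix A contains the complete proof, and Appendix B states the textbook inequalities.

## 2 Related work

Without side information, Shamir and Shalev-Shwartz [5] obtained the distribution-free rate $n^{3/2}\sqrt r$. They separate frequently sampled entries from rarely sampled ones and apply Latała's theorem [6] to the latter. Hazan, Kale and Shalev-Shwartz [7] gave a lower bound of the same order for matrices with bounded entries. The proof in [1] adapts the splitting of [5] to the dependent entries created by side information, and it is the only proof of the inductive theorem known to us. Later work on IMC treats other regimes, such as low noise [8], inexact side information [9] and estimated side information [10].

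Table 1: Distribution-free sample complexity with the nuclear norm (factor $1/\epsilon^2$ omitted)

| Setting | Rate | Main argument |
|---|---|---|
| MC [5] | $n^{3/2}\sqrt r$ | splitting of entries, Latała's theorem |
| IMC [4] | $rd^2$ | bound for linear predictors |
| IMC [1] | $d^{3/2}\sqrt r\log(d)$ | iterated rotations, parametric cover, matrix Bernstein |
| IMC (here) | $d^{3/2}\sqrt r$ | bound for linear predictors on each ball of one cover |

The closest ideas to ours are the following two.

- Proposition A.4 of [1] treats a finite family of translates of a function class by applying contraction to each and concentration to the maximum. We use the same standard device, and prove it in the form we need. In [1], the translates come from a fine net of a subspace built from the sampling distribution. Ours come from a coarse Frobenius net of the constraint set, and this choice makes the rest of that proof unnecessary.
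- The *parametric interpolation* of Ledent and Alves [11], extended to neural networks in [12], balances parameter counting for the large singular values against a norm-based bound for the small ones. Our trade-off is similar in spirit. Those results concern other function classes and carry logarithmic factors.

The individual ingredients of our proof are classical. The bound on one ball is the usual Rademacher estimate for linear predictors [13]. The order of the covering number in Lemma A.2 is known: see [14] for sharp entropy estimates for Schatten balls. We prove it directly by Maurey's sampling argument [15]. Our contribution is the observation that these ingredients suffice.

## 3 Main results

**Notation:** The observations $(\xi_1,g_1),\dots,(\xi_N,g_N)$ are independent copies of a pair $(\xi,g)$. The entry $\xi=(i,j)$ has an arbitrary distribution $p$. The label $g=G_\xi+\zeta$ is a ground truth value plus noise, whose law is arbitrary and may depend on $\xi$. The loss $l$ is measurable, satisfies $|l|\le b$, and is $\ell$-Lipschitz in its first argument.

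Let $x_i$ and $y_j$ be the rows of $X$ and $Y$, viewed as column vectors. For $\xi=(i,j)$ put $W=x_iy_j^\top$, and define $W_o$ from $\xi_o$ in the same way. In terms of the Frobenius inner product and norm,

$$[XMY^\top]_\xi=\langle M,W\rangle,\qquad \Gamma:=\mathbb E\|W\|_{\mathrm{Fr}}^2=\sum_{i,j}p_{i,j}\|x_i\|^2\|y_j\|^2\le\mathbf x^2\mathbf y^2 .$$

The expected and empirical losses of the predictor $XMY^\top$ are

$$L(M)=\mathbb E\,l(\langle M,W\rangle,g),\qquad \widehat L(M)=\frac1N\sum_{o=1}^N l(\langle M,W_o\rangle,g_o).$$

Both are continuous, so they attain their minima on $K=\{M\in\mathbb R^{d_1\times d_2}:\|M\|_*\le\mathcal M\}$.

### 3.1 A distribution-free guarantee without logarithmic factors

**Theorem 3.1.** *Let $\widehat M$ be any measurably chosen minimiser of $\widehat L$ over $K$. Then*

$$\mathbb E\,L(\widehat M)\le\min_{K}L+6\sqrt{\frac{\ell b\mathcal M\sqrt{d\,\Gamma}}{N}}.\tag{2}$$

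*Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$L(\widehat M)\le\min_{K}L+6\sqrt{\frac{\ell b\mathcal M\sqrt{d\,\Gamma}}{N}}+4b\sqrt{\frac{\log(1/\delta)}{2N}}.\tag{3}$$

A matrix of rank $r$ with entries in $[-1,1]$ has nuclear norm at most $\sqrt{rd_1d_2}$. With this value of $\mathcal M$, and with $\ell,b,\mathbf x,\mathbf y$ held constant, the expected excess risk is at most $\epsilon$ after $O(\sqrt{d_1d_2}\sqrt{dr}/\epsilon^2)$ samples.

**Remark on the proof technique:** Ignoring constants, a Frobenius ball of radius $\eta$ has generalisation gap $\eta/\sqrt N$. The set $K$ is covered by $\exp(d\mathcal M^2/\eta^2)$ such balls, and taking the worst of them costs a further $\mathcal M\sqrt d/(\eta\sqrt N)$. The two terms balance at $\eta^2=\mathcal M\sqrt d$. A plain net argument would replace each matrix by the nearest centre and pay $\eta$. Paying only $\eta/\sqrt N$ is what allows one coarse scale to suffice.

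### 3.2 Recovering the original statement

In the same setting, Theorem 3.1 of [1] bounds the excess risk by

$$C\left[\sqrt{\frac{\ell b\mathbf{xy}\mathcal M\sqrt d}{N}}\,\Psi+\frac b{\sqrt N}+\frac{\mathbf{xy}\ell\mathcal M+\ell}{N}\log(2d)\right],$$

plus $4b\sqrt{\log(2/\delta)/(2N)}$ with probability $1-\delta$, or plus $20b/\sqrt N$ in expectation. Here $C$ is a universal constant and

$$\Psi=\sqrt{\log(2d)}+\sqrt{\log\big(N(20\mathcal M^2\ell\sqrt d\,\mathbf x^2\mathbf y^2/b+1)\big)}\ \ge\ \sqrt{\log 2}.$$

Since $\sqrt\Gamma\le\mathbf{xy}$ and $6\le8\sqrt{\log2}$, inequalities (2) and (3) imply both assertions with $C=8$, for all values of the parameters.

## 4 Conclusion

We have derived the distribution-free bound for IMC from one cover of the nuclear norm ball and the standard estimate for linear predictors. The resulting rate $d^{3/2}\sqrt r$ is exactly the MC rate with $d$ in place of $n$. Taking $X$ and $Y$ to be identity matrices also recovers the rate of [5] without Latała's theorem. The separate results of [1] on uniform marginals and on the adjusted trace norm are outside the scope of this paper.

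## A Proof of Theorem 3.1

**Preliminary discussion:** For a nonempty compact set $T\subset\mathbb R^{d_1\times d_2}$, define the generalisation gap

$$\Delta(T)=\sup_{M\in T}\big(L(M)-\widehat L(M)\big).$$

Since $|l|\le b$, replacing one observation changes each $\widehat L(M)$, and hence $\Delta(T)$, by at most $2b/N$. We first reduce the theorem to a bound on $\mathbb E\Delta(K)$.

*Proof of Theorem 3.1.* Fix a minimiser $M_*$ of $L$ over $K$. Since $\widehat L(\widehat M)\le\widehat L(M_*)$,

$$L(\widehat M)-L(M_*)\le F:=\Delta(K)+\widehat L(M_*)-L(M_*).$$

We have $\mathbb EF=\mathbb E\Delta(K)$, so Theorem A.1 below gives (2). Replacing one observation changes $F$ by at most $4b/N$, so the tail bound of Lemma B.2 gives (3). ∎

**Theorem A.1.** $\displaystyle\mathbb E\Delta(K)\le6\sqrt{\ell b\mathcal M\sqrt{d\,\Gamma}/N}.$

The proof requires one covering lemma.

**Lemma A.2.** *For every $\eta>0$, the set $K$ can be covered by at most $\exp(9d\mathcal M^2/\eta^2)$ closed Frobenius balls of radius $\eta$.*

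*Proof.* If $\eta\ge\mathcal M$, one ball suffices because $\|M\|_{\mathrm{Fr}}\le\|M\|_*$. By scaling, we may thus assume $\eta<\mathcal M=1$.

Let $U$ be a maximal set of unit vectors in $\mathbb R^{d_1}$ with pairwise distances greater than $1/2$. The balls of radius $1/4$ around its points are disjoint and lie in a ball of radius $5/4$, so $|U|\le5^d$. By maximality, every unit vector $z$ is within $1/2$ of some $u\in U$, and then $\langle z,u\rangle\ge7/8\ge\sqrt3/2$. By the separating hyperplane theorem, $\operatorname{conv}U$ therefore contains the ball of radius $\sqrt3/2$ about the origin. Choose $V\subset\mathbb R^{d_2}$ in the same way, and set

$$\mathcal A=\big\{\tfrac43uv^\top:u\in U,\ v\in V\big\},\qquad|\mathcal A|\le25^d.$$

By bilinearity, $\operatorname{conv}\mathcal A$ contains $zw^\top$ whenever $\|z\|,\|w\|\le1$. By the singular value decomposition, it contains $K$.

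Each $M\in K$ is thus the mean of a random matrix with values in $\mathcal A$. For independent copies $A_1,\dots,A_k$ of this matrix,

$$\mathbb E\Big\|M-\frac1k\sum_{s=1}^kA_s\Big\|_{\mathrm{Fr}}^2=\frac{\mathbb E\|A_1\|_{\mathrm{Fr}}^2-\|M\|_{\mathrm{Fr}}^2}{k}\le\frac{16}{9k}.$$

Take $k=\lceil16/(9\eta^2)\rceil$, so that $k\le25/(9\eta^2)$ because $\eta<1$. Then every $M\in K$ is within $\eta$ of an average of $k$ elements of $\mathcal A$. There are at most $25^{dk}$ such averages, and $\frac{25}9\log25<9$. ∎

*Proof of Theorem A.1.* If $\ell b\mathcal M\Gamma=0$, the loss almost surely does not depend on $M\in K$, and $\mathbb E\Delta(K)=0$. Otherwise, fix $\eta>0$ and let $B_1,\dots,B_J$ be the balls of Lemma A.2. They do not depend on the sample.

*Step 1: one ball.* Let $M_j$ be the centre of $B_j$. Put $S=\sum_{o=1}^N\sigma_oW_o$, where the $\sigma_o$ are independent uniform signs, independent of the sample. Then $\mathbb ES=0$ and $\mathbb E\|S\|_{\mathrm{Fr}}^2=N\Gamma$. Lemma B.1 gives

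$$\mathbb E\Delta(B_j)\le\frac{2\ell}N\,\mathbb E\sup_{M\in B_j}\langle M,S\rangle=\frac{2\ell}N\,\mathbb E\big[\langle M_j,S\rangle+\eta\|S\|_{\mathrm{Fr}}\big]\le2\ell\eta\sqrt{\frac\Gamma N}.\tag{A.1}$$

*Step 2: the worst ball.* Put $D_j=\Delta(B_j)-\mathbb E\Delta(B_j)$. By Jensen's inequality and Lemma B.2 with $c=2b/N$, for every $\lambda>0$,

$$\mathbb E\max_jD_j\le\frac1\lambda\log\sum_{j=1}^J\mathbb Ee^{\lambda D_j}\le\frac{\log J}\lambda+\frac{\lambda b^2}{2N}.$$

Taking the infimum over $\lambda$ and using $\log J\le9d\mathcal M^2/\eta^2$, we get

$$\mathbb E\max_jD_j\le b\sqrt{\frac{2\log J}N}\le\frac{3\sqrt2\,b\mathcal M\sqrt d}{\eta\sqrt N}.\tag{A.2}$$

*Step 3: the radius.* The balls cover $K$, so $\Delta(K)\le\max_j\Delta(B_j)\le\max_j\mathbb E\Delta(B_j)+\max_jD_j$. By (A.1) and (A.2),

$$\mathbb E\Delta(K)\le\frac1{\sqrt N}\left(2\ell\sqrt\Gamma\,\eta+\frac{3\sqrt2\,b\mathcal M\sqrt d}{\eta}\right).$$

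For $\eta=\frac32\big(b\mathcal M\sqrt d/(\ell\sqrt\Gamma)\big)^{1/2}$, the right-hand side equals $(3+2\sqrt2)\sqrt{\ell b\mathcal M\sqrt{d\,\Gamma}/N}$, and $3+2\sqrt2<6$. ∎

## B Low-level lemmas

The following textbook statements are the only results quoted in the proof.

**Lemma B.1** (Symmetrisation and contraction [16, Lemmas 26.2 and 26.9]). *Let $T$ be a fixed nonempty compact set of matrices, and let $\sigma_1,\dots,\sigma_N$ be independent uniform signs, independent of the sample. If the loss is bounded and $\ell$-Lipschitz in its first argument, then*

$$\mathbb E\Delta(T)\le\frac2N\,\mathbb E\sup_{M\in T}\sum_{o=1}^N\sigma_o\,l(\langle M,W_o\rangle,g_o)\le\frac{2\ell}N\,\mathbb E\sup_{M\in T}\sum_{o=1}^N\sigma_o\langle M,W_o\rangle.$$

The suprema carry no absolute values. In this form, contraction requires neither that $T$ be symmetric nor that the loss vanish at zero.

**Lemma B.2** (McDiarmid's bounded differences inequality [17, Theorem 6.2 and its proof]). *Let $F$ be a measurable function of $N$ independent random variables, and suppose that changing any one of them changes $F$ by at most $c$. Then, for all $\lambda>0$ and $\delta\in(0,1)$,*

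$$\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2Nc^2/8}\qquad\text{and}\qquad\mathbb P\left(F>\mathbb EF+c\sqrt{\frac{N\log(1/\delta)}2}\right)\le\delta.$$
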